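\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Arbitrary Adaptive Matrices:\\ Nearly Tight Bounds for BiAdam-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The bilevel methods BiAdam and VR-BiAdam pair a gradient estimator with adaptive matrices, and their guarantees cover every sequence of outer matrices that is uniformly positive definite. When the eigenvalues lie in $[\rho,\chi\rho]$, these guarantees give sample complexities $\tilde O(\chi^4\epsilon^{-4})$ and $\tilde O(\chi^3\epsilon^{-3})$. We determine the correct powers of $\chi$ for unconstrained problems of unrestricted dimension. With constant step sizes and an initial batch, BiAdam needs $\tilde O(\chi^2\epsilon^{-4})$ samples, and VR-BiAdam needs $\tilde O(\chi^{3/2}\epsilon^{-3})$ under mean-square smoothness. Our main result is a pair of matching lower bounds, $\Omega(\chi^2\epsilon^{-4})$ and $\Omega(\chi^{3/2}\epsilon^{-3})$, for all $\chi\ge2$ and small $\epsilon$, in the worst case over problems and admissible matrices. They hold for every scheme that computes its directions from the sampled derivatives without reading the iterates or the matrices. The scheme may be randomized, nonlinear and tuned with knowledge of $\chi$. If its directions obey a dimension-free bound, the hard matrices can be taken diagonal. The proof uses the matrices to lift the iterates up a hidden staircase as fast as the scheme pushes them down a visible slope.
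\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{any} learning tasks, among them hyper-parameter tuning and meta-learning, take the form of a stochastic bilevel problem
\begin{align}
\min_{x\in\R^d}\ & F(x):=\E_\xi\big[f(x,y^*(x);\xi)\big] &&\mbox{(Outer)}\label{eq:P}\\
\mbox{s.t. }\ & y^*(x)=\arg\min_{y\in\R^p}\E_\zeta\big[g(x,y;\zeta)\big], &&\mbox{(Inner)}\nonumber
\end{align}
where $g$ is strongly convex in $y$ and $F$ may be nonconvex. The goal is a point with $\E\|\nabla F(x)\|\le\epsilon$.

Huang, Li and Gao \cite{biadam} brought adaptive learning rates to this problem. Their methods have two separate parts. An estimator turns sampled derivatives into a direction $w_t$, and an adaptive matrix $A_t\succeq\rho I$ turns the direction into a step along $-A_t^{-1}w_t$. The analysis does not depend on how $A_t$ is generated, so one theorem covers many learning rates. Several single-level frameworks are built in the same way \cite{superadam,guo,mars}.

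This generality has a cost. Theorems 2 and 4 of \cite{biadam} multiply the rates $\tilde O(T^{-1/4})$ and $\tilde O(T^{-1/3})$ by
\begin{equation}\label{eq:factor}
\frac1\rho\Big(\frac1T\sum_{t=1}^T\E\|A_t\|^2\Big)^{1/2}.
\end{equation}
If $\rho I\preceq A_t\preceq\chi\rho I$, this factor can equal $\chi$, and it enters the sample complexity as $\chi^4$ or $\chi^3$. For Adam-type matrices built from gradients bounded by $G$, the available bound is $\chi=1+G/\rho$, and the default in \cite{adam} is $\rho=10^{-8}$. Oracle lower bounds \cite{arjevani} show that the powers of $\epsilon$ are optimal. They say nothing about $\chi$, since an unrestricted algorithm need not use the matrices. This leaves the following question.

\begin{tcolorbox}
\textbf{How far can the dependence on the adaptive matrices be reduced by a better analysis, better step sizes, or a better gradient estimator?}
\end{tcolorbox}

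\begin{table}[h]
\centering
\caption{Samples needed for $\E\|\nabla F(x)\|\le\epsilon$, uniformly over matrices with $\rho I\preceq A_t\preceq\chi\rho I$. Other constants are fixed. Modular schemes are defined in Section~\ref{sec:modular}. The VR-BiAdam bound of \cite{biadam} is stated for individually smooth samples.}
\label{tab}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Method}&\textbf{Reference}&\textbf{Bounded variance}&\textbf{Also mean-square smooth}\\\hline
BiAdam, VR-BiAdam&\cite{biadam}&$\tilde O(\chi^4\epsilon^{-4})$&$\tilde O(\chi^3\epsilon^{-3})$\\
Adam family (single level, diagonal)&\cite[Thm.~6]{guo}&$O(\chi^{5/2}\epsilon^{-4})$&--\\
BiAdam, VR-BiAdam&Theorem~\ref{th:up}&$\tilde O(\chi^2\epsilon^{-4})$&$\tilde O(\chi^{3/2}\epsilon^{-3})$\\\hline
Every algorithm&\cite{arjevani}&$\Omega(\epsilon^{-4})$&$\Omega(\epsilon^{-3})$\\
Every modular scheme, $\chi\ge2$&Theorems~\ref{th:low1}, \ref{th:low2}&$\Omega(\chi^2\epsilon^{-4})$&$\Omega(\chi^{3/2}\epsilon^{-3})$\\\hline
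\end{tabular}
\end{table}

We answer it up to logarithms for \emph{modular} schemes. These compute their directions from the sampled derivatives and read neither the iterates nor the matrices, like the estimators of \cite{biadam}. Our \textbf{contributions} are as follows (see Table~\ref{tab}).
\begin{itemize}
\item[1)] For $\chi\ge2$ and small $\epsilon$, every modular scheme needs $\Omega(\chi^2\epsilon^{-4})$ samples for some problem and some admissible matrices. Under mean-square smoothness it needs $\Omega(\chi^{3/2}\epsilon^{-3})$.
\item[2)] Both bounds hold with diagonal matrices if the directions of the scheme obey a dimension-free bound. This covers momentum, variance reduction, mini-batching and clipping, with any step sizes that do not grow with the dimension.
\item[3)] With constant step sizes and an initial batch, BiAdam and VR-BiAdam attain these bounds up to logarithms. Thus the factor $\chi$ in their rates can be lowered to $\sqrt\chi$, and no modular estimator achieves a smaller power.
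\end{itemize}
The lower bounds concern guarantees that hold for all admissible matrices, as those of \cite{biadam} do. They do not describe any one rule, such as that of Adam.

\section{Related Works}
In this section, we compare our results with earlier bounds and credit the tools we use.

\subsection{Bilevel Optimization Methods}
The Neumann estimator of the hypergradient goes back to \cite{gw}. Single-loop methods were analyzed in \cite{ttsa}, and \cite{sustain} reached $\tilde O(\epsilon^{-3})$ with the STORM estimator \cite{storm}. After \cite{biadam}, an outer Adam update was studied under unbounded smoothness in \cite{adambo}. Recent lower bounds address the inner condition number and first-order oracles \cite{cjz,gwy,py}. They let the algorithm choose its query points freely, so adaptive matrices play no role. As in \cite{clcz}, our hard instance has a trivial inner problem. Our lower bounds therefore apply to single-level modular schemes too.

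\subsection{Adaptive Gradient Methods}
Analyses for general adaptive matrices include SUPER-ADAM \cite{superadam}, the Adam family of Guo et al.\ \cite{guo}, and MARS \cite{mars}. The closest upper bound is Theorem~6 of \cite{guo}, whose parameters give $O(\chi^{5/2}\epsilon^{-4})$. Our upper bound refines the arguments of \cite{biadam,guo} by keeping the descent terms in the metric of $A_t^{-1}$. An initial batch is used with constant parameters in \cite{lrj}.

Reddi et al.\ \cite{reddi} showed that adaptive rates correlated with the noise can push Adam in the wrong direction. Lower bounds for AdaGrad and related step-size rules appear in \cite{jmm,cl}, and \cite{hs} gives one for a class of online-to-nonconvex conversions. We know of no earlier lower bound that grows with $\chi$ and holds for all estimators.

We borrow three techniques: hiding information behind a rare Bernoulli event \cite{arjevani}, embedding a hard function along random directions \cite{carmon}, and a union bound over short descriptions of leaked information \cite{dwork}. The hard function itself works differently from the chains of \cite{arjevani,carmon}. An algorithm that controls its iterates can solve it in one long step.

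\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_P^2=\ip{u}{Pu}$, $\odot$ for the entrywise product, $r_+=\max(r,0)$, and $z=(x,y)$. Constants hidden by asymptotic notation do not depend on $d$, $p$, $\chi$, $\epsilon$ or $T$. The symbol $\tilde O$ also hides powers of $\log T$.

\subsection{Assumptions}
By \emph{the five derivatives} we mean $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$.

\begin{assumption}\label{as:1}
We have $\mu I\preceq\nabla^2_{yy}g(z;\zeta)\preceq LI$ with $\mu>0$. The five derivatives of the mean functions are $L$-Lipschitz, and $\|\nabla_yf(z)\|,\|\nabla^2_{xy}g(z)\|\le C$. The sampled derivatives are unbiased with variance at most $\sigma^2$. Finally, $F(x_1)-\inf F\le\Delta$ and $\|y_1-y^*(x_1)\|^2\le\Delta_0$.
\end{assumption}

\begin{assumption}[Mean-square smoothness]\label{as:2}
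Each of the five sampled derivatives $Q$ satisfies $\E\|Q(z)-Q(z')\|^2\le L^2\|z-z'\|^2$, with the same sample at both points.
\end{assumption}

\begin{assumption}\label{as:3}
The matrices satisfy $A_t=A_t^\top\succeq\rho I$ and $B_t=b_tI$, where $\rho>0$ and $0<b_l\le b_t\le b_u$. They may depend on the whole history, including the current samples and directions, but not on later samples.
\end{assumption}

Dependence on the current direction already occurs in the AdaBelief-type example of \cite{biadam}. A way of generating such matrices is a \emph{rule}, and it has \emph{range} $\chi$ if always $A_t\preceq\chi\rho I$. By rescaling the step sizes, we take $\rho=b_l=1$ from now on.

\subsection{BiAdam and VR-BiAdam}
Let $k$ be uniform on $\{0,\dots,K-1\}$. Let $\bar\xi$ collect $k$ and independent samples $\xi,\zeta,\zeta^0,\dots,\zeta^{K-1}$, and put
\[
\bar\nabla f(z;\bar\xi)=\nabla_xf(z;\xi)-\nabla^2_{xy}g(z;\zeta^0)\Big[\frac KL\prod_{i=1}^k\Big(I-\frac1L\nabla^2_{yy}g(z;\zeta^i)\Big)\Big]\nabla_yf(z;\xi).
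\]
Write $D(z;\bar\xi)=(\bar\nabla f(z;\bar\xi),\nabla_yg(z;\zeta))$ and $D(z)=\E D(z;\bar\xi)$. With constant parameters, both methods update
\[
x_{t+1}=x_t-\gamma\eta A_t^{-1}w_t,\qquad y_{t+1}=y_t-\lambda\eta B_t^{-1}v_t .
\]
They differ in how they maintain $\hat D_t=(w_t,v_t)$:
\begin{align*}
\mbox{BiAdam:}\quad&\hat D_{t+1}=(1-\beta)\hat D_t+\beta D(z_{t+1};\bar\xi_{t+1}),\\
\mbox{VR-BiAdam:}\quad&\hat D_{t+1}=D(z_{t+1};\bar\xi_{t+1})+(1-\beta)\big(\hat D_t-D(z_t;\bar\xi_{t+1})\big).
\end{align*}
The following facts are standard \cite{gw,ttsa,sustain}.

\begin{lemma}\label{lem:std}
Under Assumption~\ref{as:1}, there is $\Lambda=O(K^2)$ with $\Lambda\ge\max(1,L,1/\mu,b_u)$ such that $\nabla F$, $y^*$ and $D$ are $\Lambda$-Lipschitz and $D(z;\bar\xi)$ has variance at most $\Lambda^2$. Moreover,
\[
\|\E\bar\nabla f(x,y^*(x);\bar\xi)-\nabla F(x)\|\le\varrho_K:=\frac{C^2}{\mu}\Big(1-\frac\mu L\Big)^K.
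\]
If Assumption~\ref{as:2} also holds, then $\E\|D(z;\bar\xi)-D(z';\bar\xi)\|^2\le\Lambda^2\|z-z'\|^2$.
\end{lemma}

\section{Modular Schemes and the Hard Instance}
In this section, we define the class of methods and build the instance that defeats it.

\subsection{Modular Schemes}\label{sec:modular}
A \emph{modular scheme} is any method of the form of Algorithm~\ref{alg:scheme}, defined in every dimension. It may know $T$, $\chi$, $\epsilon$, the starting point and all problem constants.

\begin{algorithm}[h]
\caption{Modular Scheme}\label{alg:scheme}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw one fresh outer sample $\xi_t$ and finitely many fresh inner samples. Receive their derivatives at all of $z_1,\dots,z_t$.
\STATE Choose directions $\hat w_t,\hat v_t$ as measurable functions of all derivatives received so far and a random seed.
\STATE The rule supplies $A_t,B_t$, and $x_{t+1}=x_t-A_t^{-1}\hat w_t$, $y_{t+1}=y_t-B_t^{-1}\hat v_t$.
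\ENDFOR
\STATE \textbf{Output:} one of $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

Step sizes are absorbed into the directions. A mini-batch is a series of iterations with zero directions, so $T$ counts outer samples. BiAdam and VR-BiAdam are modular for every parameter schedule.

A scheme is \emph{dimension-free} if $\|\hat w_t\|,\|\hat v_t\|\le\omega(G_t)$, where $G_t$ is the largest norm of a derivative received so far. Here $\omega$ is any finite nondecreasing function that does not depend on the dimension. It may depend on $T$ and on all other parameters.

\subsection{The Hidden Staircase}
Fix a $C^\infty$ nondecreasing function $\psi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Let $\mathcal I$ consist of a \emph{clock} index $\mathsf c$, an \emph{express} index $\mathsf e$, and disjoint blocks $\mathcal B_0,\dots,\mathcal B_T$ of $2T+2$ indices each. Put $n=|\mathcal I|$. For $s\in\R^{\mathcal I}$ define
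\begin{gather}
\phi_j(s)=\psi\Big(\sum_{k\in\mathcal B_j}\psi(s_k)\Big),\qquad W(u)=\lfloor u\rfloor+\psi(u-\lfloor u\rfloor),\nonumber\\
H(s)=W(s_{\mathsf e})+\phi_0(s)+\sum_{j=0}^{T-1}\psi(s_{\mathsf c}-j)\big(1-\phi_j(s)+\phi_{j+1}(s)\big).\label{eq:H}
\end{gather}
When the clock is near $j$, we have $H=W+j+\phi_j$. Raising any one coordinate of $\mathcal B_j$ to $1$ makes $\phi_j=1$. If also $\phi_{j+1}=0$, the clock can then move to $j+1$ without changing $H$.

Let $\chi\ge2$ be an integer, and let $q\in(0,1]$ and $r>0$ be parameters. Set
\[
\alpha=\frac1\chi,\qquad a=\frac{\sqrt\chi}{15},\qquad \epsilon_0=\frac{4\epsilon}a=\frac{60\epsilon}{\sqrt\chi},\qquad h=\epsilon_0r,\qquad M=\frac{\Delta}{4h}.
\]
A \emph{frame} is a unit vector $u_0\in\R^d$ together with a matrix $U$ with columns $(u_k)_{k\in\mathcal I}$. It is \emph{good} if the $n+1$ singular values of $[u_0,U]$ lie in $[\frac12,2]$. Let $\Phi(0)=0$ and $\Phi'(u)=\min\{1,(2+2u/\Delta)_+\}$, so that $\Phi'=1$ on $[-\Delta/2,\infty)$ and $\Phi\ge-\Delta$. The instance has $p=1$, $x_1=0$, $y_1=0$, $\xi\sim\mathrm{Bernoulli}(q)$, and
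\begin{equation}\label{eq:inst}
\begin{gathered}
\tilde H(x)=hH(U^\top x/r),\qquad F(x)=\Phi\big(\tilde H(x)-4\epsilon\ip{u_0}{x}\big),\\
f(x,y;\xi)=F(x)+\Big(\frac\xi q-1\Big)\tilde H(x),\qquad g(x,y;\zeta)=\frac\mu2y^2 .
\end{gathered}
\end{equation}

The exponents come from the following count. A step in direction $u_0$ can be shortened by a factor of order $\chi$, while a sideways motion of order $\sqrt\chi$ times the shortened step is added. A staircase with slope $\epsilon_0\asymp\epsilon/\sqrt\chi$ can therefore cancel the whole descent. Noise hides a slope this small for about $\chi\sigma^2/\epsilon^2$ samples. Each time the scheme sees it, the scheme gains only about one stair, of height $h\asymp\epsilon^2/(\chi L)$.

\subsection{The Climber}
We use the rescaled quantities
\[
X_t=x_t/r,\qquad V_t=-\hat w_t/r,\qquad s_t=U^\top X_t,\qquad m_t=\tfrac32\alpha a\ip{u_0}{V_t}_+ .
\]
Thus $X_{t+1}=X_t+A_t^{-1}V_t$. The number $m_t$ is the descent, in units of $h$, that must be cancelled. Algorithm~\ref{alg:climb} maintains a target $\bar s_t$ for $s_t$ and a set $E_t$ of \emph{exposed} indices, whose vectors $u_k$ the scheme may know.

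An \emph{attempt} on level $j$ is assigned two unused indices of $\mathcal B_j$, called its \emph{step} and its \emph{lock}. It has three phases of length one. Phase 1 raises the step coordinate of $\bar s$ from $0$ to $1$. Phase 2 does the same for the lock. Phase 3 raises the clock from $j$ to $j+1$, after which an attempt on level $j+1$ begins. Each phase starts as soon as the preceding one ends.

\begin{algorithm}[h]
\caption{The Climber}\label{alg:climb}
\begin{algorithmic}[1]
\STATE Set $\bar s_1=0$ and $E_0=\emptyset$. Begin an attempt on level $0$.
\FOR{$t=1,\dots,T$}
\STATE If $\xi_t=0$, let $E_t=E_{t-1}$.
\STATE If $\xi_t=1$ in phase 3, let $E_t$ contain all indices assigned so far except the current lock.
\STATE If $\xi_t=1$ in phase 1 or 2, let $E_t$ contain all indices assigned so far. Then abandon the attempt and begin a new one on the same level.
\STATE Once $V_t$ is chosen, raise the express coordinate by $\lfloor m_t\rfloor$ and run the attempts for a total length $3(m_t-\lfloor m_t\rfloor)$. Call the result $\bar s_{t+1}$.
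\ENDFOR
\end{algorithmic}
\end{algorithm}

The total length is below $3T$, so the level stays below $T$. Each level has at most $T+1$ attempts, so the indices never run out. The sets $E_t$ increase and never contain $\mathsf c$ or $\mathsf e$. The increment $\delta_t=\bar s_{t+1}-\bar s_t$ satisfies
\begin{equation}\label{eq:delta}
\delta_t\ge0,\qquad\|\delta_t\|_1\le3m_t,\qquad\delta_{t,k}=0\ \mbox{ for }k\in E_t .
\end{equation}
We call $X_t$ \emph{accurate} if
\begin{equation}\label{eq:acc}
|s_{t,k}-\bar s_{t,k}|\le\tfrac14\ \mbox{ for all }k\notin E_{t-1},\qquad a\ip{u_0}{X_t}\le1+\sum_{i<t}m_i .
\end{equation}

\section{Theoretical Analysis}
In this section, we state the upper and lower bounds. The proofs are in the Appendix.

\subsection{Useful Lemmas}
\begin{lemma}\label{lem:H}
There is an absolute constant $C_0\ge1$ such that $\|\nabla H\|\le C_0$ and $\|\nabla^2H\|\le C_0$ everywhere, for every $T$.
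\end{lemma}

The next lemma shows that accurate iterates are far from stationary and reveal only exposed vectors.

\begin{lemma}\label{lem:trap}
Let $M\ge2$ and $\sum_{t\le T}\xi_t\le M$. For each $\tau$ there is a set $J_\tau\subseteq\mathcal I$, determined by the state of the climber at the start of iteration $\tau$, such that $J_\tau\subseteq E_t$ whenever $t\ge\tau$ and $\xi_t=1$. If $X_\tau$ is accurate, then for all $t\ge\tau$,
\begin{equation}\label{eq:resp}
\nabla_xf(z_\tau;\xi_t)=-4\epsilon u_0+\frac{\epsilon_0\xi_t}q\,\psi'\Big(\sum_{k\in J_\tau}\psi(s_{\tau,k})\Big)\sum_{k\in J_\tau}\psi'(s_{\tau,k})u_k .
\end{equation}
If in addition the frame is good, then $\|\nabla F(x_\tau)\|\ge2\epsilon$.
\end{lemma}

The last lemma shows that admissible matrices can keep the iterates accurate.

\begin{lemma}\label{lem:real}
Let $M\ge2$. For every modular scheme there are a dimension $d$, a random frame, and for each frame a rule of range $\chi$, with the following property. For every fixed seed and every fixed $(\xi_t)$ with $\sum_{t\le T}\xi_t\le M$, with probability at least $0.9$ the frame is good and $X_1,\dots,X_T$ are accurate. If the scheme is dimension-free, all $A_t$ can be taken diagonal.
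\end{lemma}

\subsection{Convergence Analysis of BiAdam and VR-BiAdam}
\begin{theorem}\label{th:up}
Let Assumptions~\ref{as:1} and \ref{as:3} hold and $T\ge2$. Take $K=\lceil(L/\mu)\ln T\rceil$, $\lambda=1/(5\Lambda^4)$ and $\gamma=\lambda/(10\Lambda^4)$. Let $\hat D_1$ be the average of $T$ independent copies of $D(z_1;\bar\xi)$. Run BiAdam with $\eta=\beta=T^{-1/2}$ or, if Assumption~\ref{as:2} holds, VR-BiAdam with $\eta=T^{-1/3}$ and $\beta=T^{-2/3}$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|\le\Big(\frac1T\sum_{t=1}^T\frac{\E\|A_t\|}{\rho}\Big)^{1/2}\Big(\Lambda^8(100\Delta+30\Delta_0+54)\beta+\frac{3C^4}{\mu^2T^2}\Big)^{1/2}.
\]
\end{theorem}

\begin{remark}
The first factor is at most the square root of \eqref{eq:factor}. For a rule of range $\chi$, a uniformly chosen iterate is $\epsilon$-stationary after $\tilde O(\chi^2\epsilon^{-4})$ samples for BiAdam and $\tilde O(\chi^{3/2}\epsilon^{-3})$ for VR-BiAdam. Given $T$, the parameters do not depend on $\chi$.
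\end{remark}

\subsection{Lower Bounds for All Modular Schemes}
In both theorems, $c>0$ is an absolute constant and $\chi\ge2$ is any real number.

\begin{theorem}\label{th:low1}
Let $\epsilon^2\le cL\Delta$ and
\[
T\le c\Big(\frac{\chi L\Delta}{\epsilon^2}+\frac{\chi^2L\Delta\sigma^2}{\epsilon^4}\Big).
\]
For every modular scheme there are a problem satisfying Assumption~\ref{as:1} and a rule of range $\chi$ such that, with probability at least $2/3$,
\[
\min_{t\le T}\|\nabla F(x_t)\|\ge2\epsilon .
\]
In particular, the output has $\E\|\nabla F\|>\epsilon$. If the scheme is dimension-free, the rule can be taken diagonal.
\end{theorem}

\begin{theorem}\label{th:low2}
Let $\epsilon(\epsilon+\sigma)\le cL\Delta$ and
\[
T\le c\Big(\frac{\chi L\Delta}{\epsilon^2}+\frac{\chi^{3/2}L\Delta\sigma}{\epsilon^3}\Big).
\]
Then the conclusions of Theorem~\ref{th:low1} hold with a problem that satisfies both Assumptions~\ref{as:1} and \ref{as:2}.
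\end{theorem}

\begin{remark}
For fixed problem constants with $\sigma>0$, the minimax complexities of modular schemes are therefore $\tilde\Theta(\chi^2\epsilon^{-4})$ and $\tilde\Theta(\chi^{3/2}\epsilon^{-3})$. In both cases, tolerating all rules of range $\chi$ costs as much as replacing $\epsilon$ by $\epsilon/\sqrt\chi$. The slow rule $A_t=\chi I$ cannot prove this, since a scheme can multiply its directions by $\chi$.
\end{remark}

\begin{remark}
Modularity cannot be dropped. Suppose that the inner problem is trivial, as in \eqref{eq:inst}, and that a method reads $x_t$. Given a mini-batch gradient $\hat g$ at $x$, it can set $x^+=x-\hat g/L$ and use $\hat w_t=x_t-x^+$. Each iteration shrinks $\|x_t-x^+\|$ by a factor $1-1/\chi$. After $\lceil2\chi\rceil$ iterations it reaches $x'=x-\tilde g/L$ with $\|\tilde g-\hat g\|\le\|\hat g\|/4$. Then
\[
F(x')\le F(x)-\frac{\|\nabla F(x)\|^2-\|\tilde g-\nabla F(x)\|^2}{2L},\qquad
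\|\tilde g-\nabla F(x)\|\le\tfrac14\|\nabla F(x)\|+\tfrac54\|\hat g-\nabla F(x)\|.
\]
With batches of size $O(1+\sigma^2/\epsilon^2)$, it follows that $O(L\Delta\epsilon^{-2}(\chi+\sigma^2\epsilon^{-2}))$ iterations suffice. This method avoids the factor $\chi^2$ by undoing the adaptive matrices.
\end{remark}

\begin{remark}
Assumption~3 of \cite{biadam} asks every sample to be smooth, which is stronger than Assumption~\ref{as:2}. The analysis there uses only the mean-square form, and so does Theorem~\ref{th:up}. We do not prove Theorem~\ref{th:low2} under the stronger assumption. Theorem~\ref{th:low1} is not affected.
\end{remark}

\section{Conclusions}
We determined, up to logarithms, what a modular scheme pays for tolerating every sequence of adaptive matrices of range $\chi\ge2$. The price is $\chi^2$ under bounded variance and $\chi^{3/2}$ under mean-square smoothness, and the estimators of BiAdam and VR-BiAdam attain it. Under these assumptions, a better dimension-independent guarantee must use further properties of the rule or let the estimator read the iterates or the matrices.

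\appendices
\section{Detailed Proofs}

\subsection{Convergence Analysis of BiAdam and VR-BiAdam}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
By Lemmas 2.1 and 2.2 of \cite{gw}, we have $\nabla F=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf$ at $(x,y^*(x))$, and $\nabla F$ and $y^*$ are Lipschitz with constants depending only on $L,\mu,C$.

By independence, the mean of the estimator is the same expression with the inverse of $Q=\nabla^2_{yy}g(z)$ replaced by $L^{-1}\sum_{k<K}(I-Q/L)^k$. This matrix has norm at most $1/\mu$ and is within $\mu^{-1}(1-\mu/L)^K$ of $Q^{-1}$. It is Lipschitz in $Q$ with constant $L^{-2}\sum_{k\ge1}k(1-\mu/L)^{k-1}=\mu^{-2}$. This gives the bias bound and the Lipschitz bound for $D$.

Given $k$, the product in the estimator has independent factors. The factors $I-\nabla^2_{yy}g/L$ have norm at most $1$, and the two outer factors have second moments at most $2C^2+2\sigma^2$. Hence the variance is $O(K^2)$. Under Assumption~\ref{as:2}, changing the factors one at a time gives a mean-square Lipschitz constant $O(K^2)$.
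\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Put $P_t=A_t^{-1}\preceq I$ and $e_t=\|y_t-y^*(x_t)\|$. Let $\mathcal G$, $\mathcal S$, $\mathcal Y$ and $\mathcal E$ be the averages over $t=1,\dots,T$ of
\[
\E\|\nabla F(x_t)\|_{P_t}^2,\qquad\E\|w_t\|_{P_t}^2,\qquad\E e_t^2,\qquad\mathcal E_t:=\E\|\hat D_t-D(z_t)\|^2,
\]
respectively. Put $\mathcal Q=\mathcal Y+\mathcal E$. All these quantities are finite, by induction and Lemma~\ref{lem:std}. Note that $\|x_{t+1}-x_t\|\le\gamma\eta\|w_t\|_{P_t}$.

\emph{Outer variable.} We use smoothness, $\Lambda\gamma\eta\le\frac12$, and the identity $2\ip{u}{Pw}=\|u\|_P^2+\|w\|_P^2-\|w-u\|_P^2$. They give
\[
F(x_{t+1})\le F(x_t)-\frac{\gamma\eta}2\Big(\|\nabla F(x_t)\|_{P_t}^2+\frac12\|w_t\|_{P_t}^2-\|w_t-\nabla F(x_t)\|^2\Big).
\]
Since $\|w_t-\nabla F(x_t)\|\le\|\hat D_t-D(z_t)\|+\Lambda e_t+\varrho_K$, summing yields
\begin{equation}\label{eq:U1}
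\mathcal G+\frac{\mathcal S}2\le\frac{2\Delta}{\gamma\eta T}+3\Lambda^2\mathcal Q+3\varrho_K^2 .
\end{equation}

\emph{Inner variable.} The step $\lambda\eta/b_t$ is at most $1/L$. An exact gradient step therefore contracts the distance to $y^*(x_t)$ by $1-\mu\lambda\eta/b_t\le1-\vartheta$, where $\vartheta=\lambda\eta/\Lambda^2$. Hence
\[
e_{t+1}\le(1-\vartheta)e_t+\eta\big(\lambda\|\hat D_t-D(z_t)\|+\Lambda\gamma\|w_t\|_{P_t}\big).
\]
Applying $((1-\vartheta)e+b)^2\le(1-\vartheta)e^2+b^2/\vartheta$ and summing, we obtain
\begin{equation}\label{eq:U2}
\mathcal Y\le\frac{\Lambda^2\Delta_0}{\lambda\eta T}+2\Lambda^4\mathcal E+2\Lambda^6\frac{\gamma^2}{\lambda^2}\mathcal S .
\end{equation}

\emph{Estimators.} The point $z_{t+1}$ is fixed before $\bar\xi_{t+1}$ is drawn. For BiAdam, the new error is $(1-\beta)(\hat D_t-D(z_{t+1}))$ plus $\beta$ times centered noise. For VR-BiAdam, it is $1-\beta$ times the old error, plus $\beta$ times centered noise, plus $1-\beta$ times a centered two-point difference. These decompositions give, respectively,
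\begin{align*}
\mathcal E_{t+1}&\le(1-\beta)\mathcal E_t+\beta^2\Lambda^2+\beta^{-1}\Lambda^2\E\|z_{t+1}-z_t\|^2,\\
\mathcal E_{t+1}&\le(1-\beta)\mathcal E_t+2\beta^2\Lambda^2+2\Lambda^2\E\|z_{t+1}-z_t\|^2 .
\end{align*}
We have $\beta=\eta$ in the first case and $\beta=\eta^2$ in the second. In both cases,
\[
\mathcal E_{t+1}\le(1-\beta)\mathcal E_t+2\Lambda^2\beta\big(\beta+\gamma^2\E\|w_t\|_{P_t}^2+\lambda^2\E\|v_t\|^2\big).
\]
Moreover $\mathcal E_1\le\Lambda^2/T$, $\beta T\ge1$, and $\E\|v_t\|^2\le2\Lambda^2(\E e_t^2+\mathcal E_t)$. Summing gives
\begin{equation}\label{eq:U3}
\mathcal E\le3\Lambda^2\beta+2\Lambda^2\gamma^2\mathcal S+4\Lambda^4\lambda^2\mathcal Q .
\end{equation}

\emph{Combination.} Add $\mathcal E$ to \eqref{eq:U2} and insert \eqref{eq:U3}. Since $\lambda\le1\le\Lambda$,
\[
\mathcal Q\le\frac{\Lambda^2\Delta_0}{\lambda\eta T}+9\Lambda^6\beta+8\Lambda^6\frac{\gamma^2}{\lambda^2}\mathcal S+12\Lambda^8\lambda^2\mathcal Q .
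\]
As $12\Lambda^8\lambda^2<\frac12$, the quantity $\mathcal Q$ is at most twice the sum of the first three terms. Substitute this into \eqref{eq:U1}. The coefficient of $\mathcal S$ on the right is $48\Lambda^8\gamma^2/\lambda^2<\frac12$, and $1/(\eta T)=\beta$ for both methods. Thus
\[
\mathcal G\le\Lambda^8(100\Delta+30\Delta_0+54)\beta+3\varrho_K^2,\qquad\varrho_K\le\frac{C^2}{\mu T}.
\]
Finally $\|\nabla F(x_t)\|\le\|A_t\|^{1/2}\|\nabla F(x_t)\|_{P_t}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Properties of the Staircase}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $0\le j<T$. For $j-\frac13<s_{\mathsf c}<j+\frac43$, the sum in \eqref{eq:H} telescopes to give
\begin{equation}\label{eq:local}
H=W(s_{\mathsf e})+j+\phi_j+\psi(s_{\mathsf c}-j)(1-\phi_j+\phi_{j+1}).
\end{equation}
The formula for $j=0$ also holds for all smaller $s_{\mathsf c}$, and the formula for $j=T-1$ holds for all larger $s_{\mathsf c}$. The function $W$ is smooth with periodic derivative, and $0\le\phi_j\le1$. It remains to bound the first two derivatives of $\phi_j=\psi(\Sigma)$, where $\Sigma=\sum_{k\in\mathcal B_j}\psi(s_k)$.

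These derivatives vanish unless $\Sigma\le\frac23$. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, and so $\|\nabla\Sigma\|^2\le2\|\psi''\|_\infty\Sigma$. The matrix $\nabla^2\Sigma$ is diagonal with norm at most $\|\psi''\|_\infty$. The chain rule now gives bounds that depend only on $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $j$ be the level at the start of iteration $\tau$. In phase 1, let $J_\tau$ consist of the current step and the indices of the abandoned attempts on level $j$. In phases 2 and 3, let $J_\tau=\emptyset$. Every index in $J_\tau$ is already assigned, and none can later be the lock of a running attempt. Hence $J_\tau\subseteq E_t$ whenever $t\ge\tau$ and $\xi_t=1$.

Suppose that $X_\tau$ is accurate. An unexposed block coordinate with target $0$ or $1$ has $\psi(s_k)$ locally constant and equal to that target. Likewise, $W(s_{\mathsf e})$ is locally constant and equal to $\sum_{i<\tau}\lfloor m_i\rfloor$. We examine \eqref{eq:local} in a neighborhood of $s_\tau$.
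\begin{itemize}
\item \emph{Phase 1.} The clock is within $\frac14$ of $j$, so $H=W+j+\phi_j$. Every index of $\mathcal B_j\setminus J_\tau$ is unexposed with target $0$. Thus $\phi_j=\psi(\sum_{k\in J_\tau}\psi(s_k))$.
\item \emph{Phase 2.} Again $H=W+j+\phi_j$. The current step is unexposed, because otherwise the attempt would have been abandoned. Its target is $1$, so $\phi_j\equiv1$.
\item \emph{Phase 3.} The current lock is unexposed with target $1$, so $\phi_j\equiv1$. No index of $\mathcal B_{j+1}$ is assigned, so $\phi_{j+1}\equiv0$. The clock lies in $[j-\frac14,j+\frac54]$, and hence $H\equiv W+j+1$.
\end{itemize}
In every phase, $\nabla H(s_\tau)$ is the gradient of $\psi(\sum_{k\in J_\tau}\psi(s_k))$, and $H(s_\tau)\ge j+\sum_{i<\tau}\lfloor m_i\rfloor$.

Each completed attempt has length $3$, and the current one has used less than $3$. At most $M$ attempts were abandoned, each after length at most $2$. Therefore $3\sum_{i<\tau}(m_i-\lfloor m_i\rfloor)\le3j+3+2M$, which gives $H(s_\tau)\ge\sum_{i<\tau}m_i-1-M$. By \eqref{eq:acc}, the argument of $\Phi$ in \eqref{eq:inst} is
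\[
h\big(H(s_\tau)-a\ip{u_0}{X_\tau}\big)\ge-h(M+2)\ge-2hM=-\Delta/2 .
\]
So $\Phi'=1$ there, and $\nabla F(x_\tau)=-4\epsilon u_0+\epsilon_0U\nabla H(s_\tau)$. Adding $(\xi_t/q-1)\epsilon_0U\nabla H(s_\tau)$ gives \eqref{eq:resp}. For a good frame, $\|\nabla F(x_\tau)\|\ge\frac12\cdot4\epsilon$.
\end{proof}

\subsection{Construction of the Adaptive Matrices}
This subsection proves Lemma~\ref{lem:real}. We take $B_t=I$. All derivatives other than $\nabla_xf$ are then functions of the past directions of the scheme and carry no further information. Fix the seed and $(\xi_t)$ as in the lemma. The state of the climber at the start of iteration $t$, and the set $E_t$, are determined by $V_1,\dots,V_{t-1}$. Every choice of $d$ below is independent of the seed and of $(\xi_t)$.

\begin{proof}[Proof of Lemma~\ref{lem:real} for an arbitrary scheme]
Let $d=1+nd_0$ and let $u_0$ be the first basis vector. Split the other basis vectors into $n$ groups of size $d_0$. Draw each $u_k$ uniformly and independently from its own group. This frame is orthonormal.

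Consider first the auxiliary run in which the outer step is
\begin{equation}\label{eq:full}
X_{t+1}-X_t=Y_t:=\tfrac32\alpha V_t+o_t,\qquad o_t=\sum_{k\notin E_t}\big(\delta_{t,k}-\tfrac32\alpha\ip{u_k}{V_t}\big)u_k .
\end{equation}
In this run $s_{t,k}=\bar s_{t,k}$ for $k\notin E_{t-1}$, and $a\ip{u_0}{Y_t}\le m_t$. So every iterate is accurate and \eqref{eq:resp} applies.

The number $s_{\tau,k}$ is determined by $u_k$ and $V_1,\dots,V_{\tau-1}$. By Lemma~\ref{lem:trap} and induction, we can therefore generate the directions while drawing each $u_k$ only when $k$ becomes exposed. Given $V_t$ and $E_t$, the vectors $u_k$ with $k\notin E_t$ thus keep their original law. The squared projection of $V_t$ onto their span has conditional mean at most $\|V_t\|^2/d_0$. By Markov's inequality, with probability at least $0.9$ this projection has norm at most $\iota\|V_t\|$ for all $t\le T$, where $\iota=\sqrt{10T/d_0}$.

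By \eqref{eq:delta}, $\|\delta_t\|\le\frac92\alpha a\|V_t\|=0.3\sqrt\alpha\,\|V_t\|$. On the event above we get $\|o_t\|\le(0.3\sqrt\alpha+\iota)\|V_t\|$ and $|\ip{o_t}{V_t}|\le\iota\|o_t\|\|V_t\|$. Since $\alpha\le\frac12$,
\[
\ip{Y_t-\alpha V_t}{Y_t-V_t}\le-\frac\alpha8\|V_t\|^2+|\ip{o_t}{V_t}|+\|o_t\|^2\le0
\]
once $d_0$ is large, because $0.09<\frac18$. Equivalently,
\begin{equation}\label{eq:ball}
\Big\|Y_t-\frac{1+\alpha}2V_t\Big\|\le\frac{1-\alpha}2\|V_t\| .
\end{equation}
Hence $Y_t=P_tV_t$ with $P_t=\frac{1+\alpha}2I+\frac{1-\alpha}2\theta Q$, where $\theta\in[0,1]$ and $Q$ is a reflection or the identity. This matrix is symmetric with spectrum in $[\alpha,1]$.

The rule uses $A_t=P_t^{-1}$ when \eqref{eq:ball} holds and $A_t=I$ otherwise. It has range $\chi$, and on the event above it reproduces the auxiliary run.
\end{proof}

A diagonal matrix cannot control $s_t$ exactly. The small errors depend on unexposed vectors, and the scheme can see them through \eqref{eq:resp}. We round the steps so that these errors carry only $O(\log d)$ bits when the other parameters are fixed.

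\begin{proof}[Proof of Lemma~\ref{lem:real} for a dimension-free scheme]
\emph{Step 1: the frame.} Let $S_k\in\{0,1\}^d$, $k\in\mathcal I$, have independent $\mathrm{Bernoulli}(\alpha)$ entries. Put
\[
\nu=\sqrt{\alpha(1-\alpha)},\qquad u_0=\frac{\mathbf 1}{\sqrt d},\qquad u_k=\frac{S_k-\alpha\mathbf 1}{\nu\sqrt d}.
\]
By the law of large numbers, the Gram matrix tends to the identity in probability as $d\to\infty$. So the frame is good with probability tending to $1$.

For a good frame, $\|\nabla_xf\|\le4\epsilon+2C_0\epsilon_0(1+1/q)$ everywhere. The other derivatives are $0$, $\mu y$ and $\mu$. Since the scheme is dimension-free, induction on $t$ bounds $|y_t|$ and the directions independently of $d$. Thus there is $R$, independent of $d$, with $\|V_t\|\le R$ for all $t\le T$ and all good frames.

\emph{Step 2: the rule.} Put $\theta_{t,k}=\delta_{t,k}/(\nu\ip{u_0}{V_t})$ if $m_t>0$, and $\theta_{t,k}=0$ otherwise. By \eqref{eq:delta}, these numbers are nonnegative, vanish on $E_t$, and satisfy
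\begin{equation}\label{eq:theta}
\theta_{t,k}\,\nu\ip{u_0}{V_t}=\delta_{t,k},\qquad\sum_k\theta_{t,k}\le\frac{9\alpha a}{2\nu}=\frac{0.3}{\sqrt{1-\alpha}}<\frac12 .
\end{equation}
Let $[\,\cdot\,]$ round each entry toward zero to a multiple of $1/d$, and define
\begin{equation}\label{eq:diag}
X_{t+1}-X_t=\alpha V_t+\sum_kS_k\odot[\theta_{t,k}V_t].
\end{equation}
Each entry of $V_t$ is multiplied by a number in $[\alpha,\alpha+\frac12]\subseteq[\alpha,1]$. Thus \eqref{eq:diag} is always realized by a diagonal $A_t$ with $I\preceq A_t\preceq\chi I$.

\emph{Step 3: the possible leaks.} In the true run define
\[
Z^*_{t,k}=\Big\langle u_k,\,X_t-\alpha\sum_{i<t}V_i\Big\rangle .
\]
Since $\chi$ is an integer, the entries of $u_k$ are integer multiples of $1/(\chi\nu\sqrt d)$. The entries of the second vector are integer multiples of $1/d$. So $Z^*_{t,k}$ is an integer multiple of $1/(\chi\nu d^{3/2})$, and $|Z^*_{t,k}|\le TR$ for a good frame. Let $\mathcal Z$ be the set of all $T\times n$ arrays with these two properties. Then $|\mathcal Z|\le(2TR\chi d^{3/2}+1)^{nT}$, which grows polynomially in $d$.

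\emph{Step 4: concentration for every leak.} For a fixed $Z\in\mathcal Z$, simulate the scheme and the climber as follows. Answer by formula \eqref{eq:resp}, with $s_{\tau,k}$ replaced by $\alpha\sum_{i<\tau}\ip{u_k}{V_i}+Z_{\tau,k}$. This simulation reads $S_k$ only once $k$ is exposed. Given $V_t$ and $E_t$, the vectors $S_k$ with $k\notin E_t$ are therefore independent and keep their original law.

For $k,l\notin E_t$, consider the inequalities
\begin{equation}\label{eq:conc}
|\ip{u_k}{V_t}|\le d^{-1/4}\|V_t\|,\qquad
\big|\ip{u_k}{S_l\odot V_t}-\mathbf 1_{\{k=l\}}\nu\ip{u_0}{V_t}\big|\le d^{-1/4}\|V_t\| .
\end{equation}
Inside each absolute value is a centered sum of $d$ independent terms. The $i$-th term ranges over an interval of length at most $|V_{t,i}|/(\nu\sqrt d)$. By Hoeffding's inequality, each bound fails with probability at most $2\exp(-2\nu^2\sqrt d)$.

Take a union bound over $t$, $k$, $l$ and $Z$. For large $d$, with probability at least $0.9$ the frame is good and \eqref{eq:conc} holds throughout all the simulations. Fix such a frame. Then $Z^*\in\mathcal Z$.

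\emph{Step 5: the true run.} We show by induction that $X_t$ is accurate and that the true direction $V_t$ equals the one simulated with $Z^*$. Suppose that both claims hold before time $t$. Then \eqref{eq:conc} holds for the true directions $V_i$ with $i<t$.

Each rounding in \eqref{eq:diag} changes a vector by at most $d^{-1/2}$ in norm. Put $\iota=Rd^{-1/4}+2nd^{-1/2}$. From \eqref{eq:theta}, \eqref{eq:diag} and \eqref{eq:conc},
\[
|\ip{u_k}{X_{i+1}-X_i}-\delta_{i,k}|\le\iota\qquad(i<t,\ k\notin E_i).
\]
The identity $\ip{u_0}{S_l\odot V}=\alpha\ip{u_0}{V}+\nu\ip{u_l}{V}$ likewise gives
\[
\ip{u_0}{X_{i+1}-X_i}\le\alpha\Big(1+\sum_l\theta_{i,l}\Big)\ip{u_0}{V_i}+\iota\le\frac{m_i}a+\iota .
\]
Take $d$ so large that $T\iota\le\min(\frac14,\frac1a)$. Summing over $i<t$ shows that $X_t$ is accurate.

By Lemma~\ref{lem:trap}, the true answers in iteration $t$ are given by \eqref{eq:resp}. By the definition of $Z^*$, they equal the simulated answers. The two directions $V_t$ therefore agree, which closes the induction.
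\end{proof}

\subsection{Lower Bounds for All Modular Schemes}

\begin{proof}[Proof of Theorems~\ref{th:low1} and \ref{th:low2}]
Replacing $\chi$ by $\lfloor\chi\rfloor$ changes only the constant $c$, so let $\chi$ be an integer. Choose
\[
\frac1q=1+\frac{\sigma^2}{(2C_0\epsilon_0)^2},\qquad
\ell=\begin{cases}L/4&\mbox{for Theorem~\ref{th:low1}},\\ L\sqrt q/4&\mbox{for Theorem~\ref{th:low2}},\end{cases}\qquad
r=\frac{4C_0\epsilon_0}\ell .
\]

\emph{The assumptions hold for every good frame.} By Lemma~\ref{lem:H}, $\|\nabla\tilde H\|\le2C_0\epsilon_0$ and $\|\nabla^2\tilde H\|\le\ell$. The sampled gradient is unbiased, with variance at most $(1/q-1)(2C_0\epsilon_0)^2=\sigma^2$. Also $F(0)=0$ and $F\ge-\Delta$.

Since $\epsilon_0\le43\epsilon$, the argument of $\Phi$ has gradient norm at most $90C_0\epsilon$. We have $0\le\Phi'\le1$, and $\Phi'$ is $(2/\Delta)$-Lipschitz. So $\nabla F$ is Lipschitz with constant
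\[
\ell+2(90C_0\epsilon)^2/\Delta\le L/2
\]
when $c$ is small. The conditions on $\nabla_yf=0$ and $g=\mu y^2/2$ are immediate, so Assumption~\ref{as:1} holds. For Theorem~\ref{th:low2} we also have
\[
\E\|\nabla_xf(z;\xi)-\nabla_xf(z';\xi)\|^2\le\Big(\frac{L^2}4+\frac{\ell^2}q\Big)\|x-x'\|^2\le L^2\|x-x'\|^2,
\]
which gives Assumption~\ref{as:2}.

\emph{The number of stairs.} We have $M=\Delta\ell/(16C_0\epsilon_0^2)$ and $\sqrt q\ge2^{-1/2}\min(1,2C_0\epsilon_0/\sigma)$. Together with $\epsilon_0\le43\epsilon$, the condition on $\epsilon$ in each theorem gives $M\ge2$ for small $c$. Since $\epsilon_0=60\epsilon/\sqrt\chi$, up to absolute constants
\[
\frac Mq\asymp\frac{\chi L\Delta}{\epsilon^2}\Big(1+\frac{\chi\sigma^2}{\epsilon^2}\Big)\quad\mbox{for Theorem~\ref{th:low1}},\qquad
\frac Mq\asymp\frac{\chi L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt\chi\,\sigma}\epsilon\Big)\quad\mbox{for Theorem~\ref{th:low2}}.
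\]
For small $c$, the bound on $T$ therefore implies $qT\le M/4$. By Markov's inequality, $\sum_{t\le T}\xi_t\le M$ with probability at least $\frac34$.

\emph{Fixing the instance.} Draw the frame as in Lemma~\ref{lem:real}, independently of the seed and the samples. With probability at least $0.9\cdot\frac34>\frac23$, the frame is good, $\sum_t\xi_t\le M$, and all iterates are accurate. By Fubini's theorem, there is a fixed good frame for which the last two properties hold with probability at least $\frac23$ over the seed and the samples. Take the problem and the rule belonging to this frame. On that event, Lemma~\ref{lem:trap} gives $\|\nabla F(x_t)\|\ge2\epsilon$ for every $t\le T$.
\end{proof}

\end{document}
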